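# A short proof of the oracle properties of SCAD-penalized least squares estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Huang and Xie that the global minimizer of the SCAD-penalized least squares criterion has the oracle property when the number of covariates grows with the sample size. A single comparison with the true parameter shows that, for large enough signals, the minimizer equals the oracle estimator whenever the projected noise is small relative to the penalty level. The probability of this event is bounded by Markov's inequality. All six of their theorems follow, for fixed and random designs, with the smallest eigenvalue of the design allowed to tend to zero. The conditions for variable selection and asymptotic normality are weaker than theirs.

## 1. Introduction

Suppose that a response follows the linear model

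$$Y=\mathbf X'\boldsymbol\beta+\varepsilon,$$

where the dimension of $\boldsymbol\beta$ may grow with the sample size and some of its components are zero. An estimator has the oracle property if it finds the zero components with probability tending to one and estimates the others with the limit distribution of least squares on the true submodel. Fan and Li [2] introduced the smoothly clipped absolute deviation (SCAD) method for this purpose. They, and Fan and Peng [4], proved the property for a suitable local optimum. Huang and Xie [5] proved it for the global minimizer of the penalized sum of squares, which they call the LS-SCAD estimator.

The proof in [5] first establishes consistency. It then obtains a second rate of convergence by peeling the parameter space into shells. Finally it splits the gradient at the null coordinates into three terms besides the penalty and bounds each uniformly, using that rate and the largest eigenvalues of two blocks of the design.

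The closest later result, and the one with the simplest proof known to us, is that of Kim, Choi and Oh [6]; see Kwon and Kim [7] for likelihoods. It identifies the global minimizer with the oracle estimator when the eigenvalues of the design are bounded away from zero and infinity. As we recall it, that argument first bounds the smallest oracle coefficient and the largest correlation of the oracle residual with a null covariate. It then minorizes the criterion by a sum of univariate functions, which are examined case by case.

Zhang [10], Fan and Lv [3] and Loh and Wainwright [8] obtain global optimality when the curvature of the loss dominates the concavity of the penalty, which is not assumed in [5]. Zhang and Zhang [11] develop a general theory that allows more covariates than observations. For a minimax concave penalty, Carlsson, Gerosa and Olsson [1] prove a deterministic statement of the same shape as our Lemma 1, by an analysis of stationary points. Their admissible noise level shrinks with a smallest sparse eigenvalue.

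Our proof starts, as does the consistency proof in [5], by comparing the criterion at the estimator and at $\boldsymbol\beta$. It ends with a first-order argument of the kind used in [2]. The simplification is that the initial comparison already supplies everything needed in between. It forces the important coefficients onto the flat part of the penalty, where their penalties cancel. What remains of the same inequality says that

$$\|\text{projected residual}\|^2+\text{penalty on the null coefficients}\ \le\ \|\text{projected noise}\|^2 .$$

This places the null coefficients on the linear part of the penalty, and at the same time makes the gradient of the loss too small to balance the slope there. We therefore need no second rate of convergence, no preliminary study of the oracle estimator, no maximal inequality and no univariate minorants. For a fixed design, variable selection depends on one random variable, and only its mean is used.

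Section 2 defines the estimator, Section 3 states the results, and Section 4 comments on their scope. The Appendix contains the proofs. Apart from elementary inequalities, they rely only on the Lindeberg and Lyapunov central limit theorems and the Cramér–Wold device.

## 2. Least squares with the SCAD penalty

We use the notation of [5] and, as there, omit the intercept. The data satisfy $\mathbf Y=\mathbb X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\mathbb X$ is $n\times p_n$ with rows $\mathbf X_i'$ and columns $\mathbb X_{\cdot j}$. The first $k_n$ components of $\boldsymbol\beta$ are nonzero and the other $m_n=p_n-k_n$ are zero. Partition $\boldsymbol\beta=(\boldsymbol\beta_1',\boldsymbol\beta_2')'$, $\mathbb X=(\mathbb X_1,\mathbb X_2)$ and $\mathbf X_i=(\mathbf X_{i1}',\mathbf X_{i2}')'$ accordingly. Put

$$\beta_*=\min_{1\le j\le k_n}|\beta_j|,$$

with $\beta_*=\infty$ if $k_n=0$.

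Fix $a>2$. For $\lambda>0$, the SCAD penalty is

$$p_\lambda(\theta)=\begin{cases}\lambda|\theta|,&|\theta|\le\lambda,\\ (2a\lambda|\theta|-\theta^2-\lambda^2)/[2(a-1)],&\lambda<|\theta|\le a\lambda,\\ (a+1)\lambda^2/2,&|\theta|>a\lambda.\end{cases}$$

It is continuous and nondecreasing in $|\theta|$, and so has the following two properties.

(P1) $0\le p_\lambda\le a\lambda^2$, and $p_\lambda$ is constant on $\{|\theta|>a\lambda\}$.

(P2) If $p_\lambda(\theta)<\lambda^2$, then $\theta$ lies in $(-\lambda,\lambda)$, where $p_\lambda(\theta)=\lambda|\theta|$.

The LS-SCAD estimator $\widehat{\boldsymbol\beta}_n=(\widehat{\boldsymbol\beta}_{1n}',\widehat{\boldsymbol\beta}_{2n}')'$ is any measurable choice of global minimizer of

$$Q_n(\mathbf b)=\|\mathbf Y-\mathbb X\mathbf b\|^2+n\sum_{j=1}^{p_n}p_{\lambda_n}(b_j).\tag{1}$$

The oracle estimator $\widetilde{\boldsymbol\beta}_n$ has blocks $(\mathbb X_1'\mathbb X_1)^{-1}\mathbb X_1'\mathbf Y$ and $\mathbf 0_{m_n}$. Both estimators exist when $\mathbb X$ has full column rank, since $Q_n$ is then continuous and coercive. For random designs the rank will be full with probability tending to one, so their definition otherwise is immaterial.

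Let $\mathbf H$ be the orthogonal projection onto the column space of $\mathbb X$. We measure the noise by

$$\delta_n=n^{-1/2}\|\mathbf H\boldsymbol\varepsilon\|.$$

## 3. Oracle properties of the LS-SCAD estimator

We first list the conditions of [5], with their original labels. Throughout, $0<\sigma^2<\infty$ and limits are taken as $n\to\infty$.

Write $\rho_{n,1}$ for the smallest eigenvalue of $n^{-1}\mathbb X'\mathbb X$. Write $\pi_{n,k_n}$ and $\omega_{n,m_n}$ for the largest eigenvalues of its two diagonal blocks. For a fixed design, $\rho_{n,1}>0$ and the conditions are these.

(A0) The $\varepsilon_i$ are independent copies of one random variable with mean $0$ and variance $\sigma^2$, and $\|\mathbb X_{\cdot j}\|^2=n$ for all $j$.

(A1) (a) $k_n\lambda_n^2/\rho_{n,1}\to0$; (b) $p_n/(n\rho_{n,1})\to0$.

(A2) (a) $k_n\lambda_n^2/(\rho_{n,1}\beta_*^2)\to0$; (b) $p_n/(n\rho_{n,1}\beta_*^2)\to0$; (c) $p_n/(n\rho_{n,1}^2)\to0$.

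(A3) $\max(\pi_{n,k_n},\omega_{n,m_n})\,p_n/(n\rho_{n,1}^2\lambda_n^2)\to0$.

(A4) $\max_{i\le n}\mathbf X_{i1}'(\mathbb X_1'\mathbb X_1)^{-1}\mathbf X_{i1}\to0$.

For a random design, put $\Gamma=E[\mathbf X_i\mathbf X_i']$ and $\Gamma_{11}=E[\mathbf X_{i1}\mathbf X_{i1}']$. Define $\rho_1>0$, $\pi_{k_n}$ and $\omega_{m_n}$ as above, with $\Gamma$ in place of $n^{-1}\mathbb X'\mathbb X$.

(B0) The pairs $(\mathbf X_i,\varepsilon_i)$, $i\le n$, are i.i.d., with $EX_{ij}=0$, $EX_{ij}^2=1$, $E[\varepsilon_i\mid\mathbf X_i]=0$ and $E[\varepsilon_i^2\mid\mathbf X_i]=\sigma^2$.

(B1) (a) $p_n^2/(n\rho_1^2)\to0$; (b) $k_n\lambda_n^2/\rho_1\to0$.

(B2) (a) $p_n/(n\rho_1\beta_*^2)\to0$; (b) $k_n\lambda_n^2/(\rho_1\beta_*^2)\to0$.

(B3) $\max(\pi_{k_n},\omega_{m_n})\,p_n/(n\rho_1^2\lambda_n^2)\to0$.

In place of (A2)–(A3) and (B2)–(B3), we need only the following.

(A\*) $\lambda_n^2/(\rho_{n,1}\beta_*^2)\to0$ and $p_n/(n\lambda_n^2)\to0$.

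(B\*) $\lambda_n^2/(\rho_1\beta_*^2)\to0$ and $p_n/(n\lambda_n^2)\to0$.

The first limits follow from (A2.a) and (B2.b). The second limits follow from (A3) and (B3), because a symmetric matrix with unit diagonal has smallest eigenvalue at most $1$ and largest eigenvalue at least $1$.

For random designs we also assume

(M) $\max_jEX_{ij}^4\le M_4$ for a constant $M_4$ not depending on $n$.

This is assumed in Theorem 2 of [5], and it is weaker than the uniform boundedness of the covariates assumed in their Theorems 4 and 6. Thus each theorem below implies the theorem with the same number in [5].

**Theorem 1** (Consistency, fixed design). *If (A0) and (A1) hold, then $\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|\xrightarrow{P}0$.*

**Theorem 2** (Consistency, random design). *If (B0), (B1) and (M) hold, then $\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|\xrightarrow{P}0$.*

The next pair of theorems is the core of the oracle property.

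**Theorem 3** (Variable selection, fixed design). *If (A0) and (A\*) hold, then with probability tending to one, $\widetilde{\boldsymbol\beta}_n$ is the unique global minimizer of $Q_n$ and its first $k_n$ components are nonzero. In particular, $P(\widehat{\boldsymbol\beta}_{2n}=\mathbf 0_{m_n})\to1$.*

**Theorem 4** (Variable selection, random design). *If (B0), (B1.a), (B\*) and (M) hold, then so do the conclusions of Theorem 3.*

Both come from a deterministic fact, Lemma 1 of the Appendix. For a design of full column rank whose columns have norm at most $2\sqrt n$, the two estimators coincide whenever

$$4\delta_n<\lambda_n\le\frac{\sqrt{\rho_{n,1}}\,\beta_*}{3a}.\tag{2}$$

Condition (A\*) involves neither $k_n$ nor a largest eigenvalue. If $\rho_{n,1}$ and $\beta_*$ are bounded away from zero, it holds with $\lambda_n=(p_n/n)^{1/4}$ as soon as $p_n=o(n)$. The range given in [5] for this situation, without further assumptions, is $p_n=o(n^{1/3})$.

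Once the estimators coincide, the limit distribution is a question about ordinary least squares. Fix $d$, and let $\mathbf A_n$ be nonrandom $d\times k_n$ matrices of rank $d$.

**Theorem 5** (Asymptotic normality, fixed design). *If (A0), (A\*) and (A4) hold, then with $\Sigma_n=\sigma^2\mathbf A_n(n^{-1}\mathbb X_1'\mathbb X_1)^{-1}\mathbf A_n'$,*

$$\sqrt n\,\Sigma_n^{-1/2}\mathbf A_n(\widehat{\boldsymbol\beta}_{1n}-\boldsymbol\beta_1)\xrightarrow{D}N(\mathbf 0_d,I_d).$$

**Theorem 6** (Asymptotic normality, random design). *Assume the conditions of Theorem 4, and that $E[\varepsilon_i^4\mid\mathbf X_{i1}]\le\sigma_4$ for a constant $\sigma_4$. Then with $\Sigma_n=\sigma^2\mathbf A_n\mathbf A_n'$,*

$$n^{-1/2}\Sigma_n^{-1/2}\mathbf A_n\Gamma_{11}^{-1/2}\,\mathbb X_1'\mathbb X_1(\widehat{\boldsymbol\beta}_{1n}-\boldsymbol\beta_1)\xrightarrow{D}N(\mathbf 0_d,I_d).$$

## 4. Concluding remarks

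The proof uses only continuity of the penalty, (P1) and (P2). It therefore applies unchanged to the capped $L_1$ penalty $\lambda\min(|\theta|,a\lambda)$ with $a>2$.

Because Lemma 1 is deterministic, it holds simultaneously for all penalty levels in the interval (2). It thus covers any data-dependent level that falls in this interval with probability tending to one. Yüzbaşı [9] proves uniformity of this kind for another penalty in fixed dimension. We do not claim that cross validation selects such a level.

Like the results of [5], ours require a design of full column rank. They do not replace those of [6, 8, 10, 11], which use further assumptions on the errors and the design to reach smaller penalty levels or $p_n>n$.

## Appendix

The penalty enters the proofs only through the following lemma.

**Lemma 1.** *Suppose that $\rho_{n,1}>0$, and let $\mathbf b$ be any global minimizer of $Q_n$.*

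*(a) We have $\sqrt{\rho_{n,1}}\,\|\mathbf b-\boldsymbol\beta\|\le2\delta_n+\lambda_n\sqrt{ak_n}$.*

*(b) If $\max_j\|\mathbb X_{\cdot j}\|\le2\sqrt n$ and (2) holds, then $\mathbf b=\widetilde{\boldsymbol\beta}_n$, and $|b_j|>a\lambda_n$ for all $j\le k_n$.*

*Proof.* Write $\rho,\delta,\lambda,k$ for $\rho_{n,1},\delta_n,\lambda_n,k_n$. Let

$$\mathbf r=n^{-1/2}\mathbf H(\mathbf Y-\mathbb X\mathbf b)=n^{-1/2}\{\mathbf H\boldsymbol\varepsilon-\mathbb X(\mathbf b-\boldsymbol\beta)\},$$

and let $N$ be the number of $j\le k$ with $\min(|b_j|,|\beta_j|)\le a\lambda$. The residuals at $\mathbf b$ and at $\boldsymbol\beta$ have the same component orthogonal to the columns of $\mathbb X$. Hence $Q_n(\mathbf b)\le Q_n(\boldsymbol\beta)$ and (P1) give

$$\|\mathbf r\|^2+\sum_{j>k}p_\lambda(b_j)\ \le\ \delta^2+\sum_{j\le k}\{p_\lambda(\beta_j)-p_\lambda(b_j)\}\ \le\ \delta^2+aN\lambda^2.\tag{3}$$

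By the triangle inequality and (3),

$$\sqrt\rho\,\|\mathbf b-\boldsymbol\beta\|\le n^{-1/2}\|\mathbb X(\mathbf b-\boldsymbol\beta)\|\le\delta+\|\mathbf r\|\le2\delta+\lambda\sqrt{aN}.\tag{4}$$

Since $N\le k$, this proves (a).

In (b), the bound on the columns gives $\sqrt\rho\le2$, so $\sqrt\rho(\beta_*-a\lambda)\ge a\lambda$ by (2). Every index counted by $N$ therefore has $|b_j|\le a\lambda$ and $\sqrt\rho\,|b_j-\beta_j|\ge a\lambda$. Dividing (4) by $\lambda$ yields $a\sqrt N\le\frac12+\sqrt{aN}$. As $a-\sqrt a>\frac12$ for $a>2$, we conclude that $N=0$.

Now (3) shows that $\|\mathbf r\|\le\delta$ and, by (P2), that $|b_j|<\lambda$ for all $j>k$. If one of these $b_j$ were nonzero, the equation $\partial Q_n/\partial b_j=0$ would give

$$\lambda=2n^{-1}|\mathbb X_{\cdot j}'(\mathbf Y-\mathbb X\mathbf b)|=2n^{-1/2}|\mathbb X_{\cdot j}'\mathbf r|\le4\delta<\lambda.$$

Thus $\mathbf b_2=\mathbf 0$. Finally, since $N=0$, the penalty is constant near $b_j$ for each $j\le k$. The equations $\partial Q_n/\partial b_j=0$, $j\le k$, are then $\mathbb X_1'(\mathbf Y-\mathbb X_1\mathbf b_1)=\mathbf 0$, so $\mathbf b=\widetilde{\boldsymbol\beta}_n$. □

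*Proof of Theorems 1 and 3.* The errors have mean zero and covariance matrix $\sigma^2I_n$, so

$$E\delta_n^2=\sigma^2E[\operatorname{tr}\mathbf H]/n\le\sigma^2p_n/n.\tag{5}$$

By Lemma 1(a) and Markov's inequality,

$$\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|=O_P\Big(\sqrt{p_n/(n\rho_{n,1})}+\lambda_n\sqrt{k_n/\rho_{n,1}}\Big),$$

which is $o_P(1)$ under (A1). Under (A\*), the second inequality in (2) holds for all large $n$. The first fails with probability at most $16\sigma^2p_n/(n\lambda_n^2)\to0$, by (5). Lemma 1(b) now gives Theorem 3. □

*Proof of Theorems 2 and 4.* Conditioning on $\mathbb X$ shows that (5) also holds under (B0). By (M), every entry of $\Delta_n=n^{-1}\mathbb X'\mathbb X-\Gamma$ has mean zero and variance at most $M_4/n$. Hence, for the Frobenius norm,

$$P(\|\Delta_n\|_F>\rho_1/2)\le\frac{4M_4p_n^2}{n\rho_1^2}\to0$$

by (B1.a). Outside this event, $\rho_{n,1}\ge\rho_1/2$ and $\|\mathbb X_{\cdot j}\|^2\le n(1+\rho_1/2)\le3n/2$ for all $j$. Lemma 1 is then available, and the preceding proof applies with $\rho_1/2$ in place of $\rho_{n,1}$. For Theorem 2, use (B1) and $p_n/(n\rho_1)\le p_n^2/(n\rho_1^2)$. For Theorem 4, use (B\*). □

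By Theorems 3 and 4, in either setting,

$$\mathbb X_1'\mathbb X_1(\widehat{\boldsymbol\beta}_{1n}-\boldsymbol\beta_1)=\sum_{i=1}^n\mathbf X_{i1}\varepsilon_i\tag{6}$$

with probability tending to one. The rest is the classical central limit argument for least squares, which is also used in [5]. By the Cramér–Wold device, it suffices to show that the inner product of each statistic with a fixed unit vector $\mathbf t\in\mathbb R^d$ converges in law to $N(0,1)$.

*Proof of Theorem 5.* Put $\mathbf S=\mathbb X_1'\mathbb X_1$ and $\mathbf u=\sigma\sqrt n\,\mathbf S^{-1/2}\mathbf A_n'\Sigma_n^{-1/2}\mathbf t$, so that $\|\mathbf u\|=1$. When (6) holds, the inner product equals $\sum_ic_i\varepsilon_i/\sigma$, where $c_i=\mathbf u'\mathbf S^{-1/2}\mathbf X_{i1}$. We have $\sum_ic_i^2=1$ and, by (A4),

$$\gamma_n^2:=\max_ic_i^2\le\max_i\mathbf X_{i1}'\mathbf S^{-1}\mathbf X_{i1}\to0.$$

For every $\eta>0$, dominated convergence gives

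$$\sum_{i=1}^nE\big[c_i^2\varepsilon_i^2\,1\{|c_i\varepsilon_i|>\eta\}\big]\le E\big[\varepsilon_1^2\,1\{|\varepsilon_1|>\eta/\gamma_n\}\big]\to0.$$

This is Lindeberg's condition. □

*Proof of Theorem 6.* Put $\mathbf v=\Gamma_{11}^{-1/2}\mathbf A_n'\Sigma_n^{-1/2}\mathbf t$, so that $\rho_1\|\mathbf v\|^2\le\mathbf v'\Gamma_{11}\mathbf v=\sigma^{-2}$. When (6) holds, the inner product equals $n^{-1/2}\sum_i\xi_i$, where $\xi_i=\mathbf v'\mathbf X_{i1}\varepsilon_i$. For each $n$, the $\xi_i$ are i.i.d. with mean $0$ and variance $1$. By (M) and (B1.a),

$$\frac{E\xi_i^4}{n}\le\frac{\sigma_4\|\mathbf v\|^4E\|\mathbf X_{i1}\|^4}{n}\le\frac{\sigma_4M_4}{\sigma^4}\cdot\frac{k_n^2}{n\rho_1^2}\to0.$$

This is Lyapunov's condition. □
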